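# The stochastic safety radius of ordinary least-squares minimum evolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gascuel and Steel proposed comparing tree reconstruction methods by adding independent normal errors of variance $c^2/\log n$ to the distances between $n$ taxa, and asking how large $c$ can be relative to the shortest interior edge. They proved that the limiting value of this 'stochastic safety radius' is at most 1 for every method. We determine how far this bound can be lowered for minimum evolution with ordinary least-squares edge lengths, summed with their signs as in the criterion of Rzhetsky and Nei. Both for exact minimisation and for greedy taxon addition, the radius is asymptotic to $\kappa n^{-1/4}$, where $\kappa=2^{7/2}3^{-3/4}\approx 4.96$. The limiting radius is therefore zero. When the interior edges have equal length, this threshold holds for all but a vanishing fraction of binary trees. We also show that the classical safety radius of exact minimisation is $n^{-1/2+o(1)}$.

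## 1 Introduction

The minimum evolution principle estimates a phylogeny by fitting edge lengths to each candidate tree and choosing the shortest tree. In the version of Rzhetsky and Nei [6], the fitting is by ordinary least squares (OLS). This version returns the correct tree from exact distances, and it has a fast greedy implementation, GME+OLS [2].

Independent normal errors of equal variance would seem to be the ideal setting for this method, since OLS then gives the best unbiased estimate of the length of the true tree. Gascuel and Steel [3] used this error model to define a stochastic safety radius. Their simulations of GME+OLS gave conflicting indications. Its accuracy was stable or improving with the number of taxa on several extreme tree shapes, but it declined on uniformly random trees. They suggested that its limiting radius is below the value 1 allowed by their general upper bound.

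In this paper we show that the limiting radius is zero, and we find the exact rate of decay, including the constant. The result holds both for the greedy algorithm and for the shortest tree over all topologies. Failure is caused by a single taxon lying next to two clades of about $\sqrt{n/3}$ taxa each, a configuration that almost every tree contains many times. Most of the work goes into proving that no other configuration, and no combination of rearrangements, causes failure at an asymptotically lower noise level.

### 1.1 Classical and stochastic safety radii

Let $T$ be a binary phylogenetic tree on $X=\{1,\dots,n\}$ with positive edge lengths and tree metric $d$. Write $w_{\min}$ and $w_{\max}$ for its smallest and largest interior edge lengths. A method $M$ receives $\delta=d+\epsilon$. Its *$l_\infty$ safety radius* [1] is the largest $\rho_n$ for which $\|\epsilon\|_\infty<\rho_nw_{\min}$ always implies $M(\delta)=T$.

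In the *random errors model* [3], the $\epsilon_{xy}$ are independent $N(0,\sigma^2)$ variables, with $\sigma^2=c^2/\log n$. For $0<\eta<1$, we take the *$\eta$-stochastic safety radius* to be the largest $s_n$ such that, for all trees and edge lengths,
$$c<s_nw_{\min}\ \Longrightarrow\ \mathbb P(M(\delta)=T)\ge1-\eta .$$
The *limiting stochastic safety radius* (LSSR) is $\inf_\eta\liminf_n s_n$.

It is shown in [3] that the LSSR never exceeds 1. It is at least $1/4$ for Neighbor-Joining and balanced minimum evolution, and at least $1/\sqrt2$ for a quartet method. Xi et al. [9] studied the first two of these methods on five taxa.

The closest earlier results on OLS minimum evolution concern worst-case errors. Willson [8] showed that it is less robust than Neighbor-Joining, and Pardi, Guillemot and Gascuel [5] proved that its $l_\infty$ radius tends to zero. These results allow the errors to be coordinated against the method, so they do not determine its behaviour under independent errors.

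## 2 Minimum evolution under random errors

For disjoint $A,B\subseteq X$, let $\delta(A,B)$ be the sum, and $\delta_{AB}$ the mean, of $\delta$ over $A\times B$. Write $\bar A=X\setminus A$. Each edge of a tree divides the taxa into two *sides*, and each interior vertex divides them into three *branches*. Sets called $A,B,R$ always have sizes $a,b,r$.

The OLS length of a binary tree $T'$ is the sum of its unconstrained least-squares edge lengths. It equals
$$L(T',\delta)=\frac12\sum_{v}(\delta_{AB}+\delta_{AR}+\delta_{BR})-\sum_{e}\delta_{A\bar A}, \tag{1}$$
where $v$ runs over interior vertices, with branches $A,B,R$, and $e$ runs over interior edges, with sides $A,\bar A$. This is a rearrangement of standard formulae [6, 7], and we check it directly after Lemma 1.

The method ME+OLS minimises $L$ over all binary trees. The method GME+OLS starts with taxa $1,2,3$. It then attaches $x=4,\dots,n$ in turn, each to the edge that minimises the OLS length of the resulting tree on $\{1,\dots,x\}$.

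Throughout, $\kappa=2^{7/2}3^{-3/4}$, and 'with high probability' (w.h.p.) means with probability tending to 1, uniformly over the trees considered. The bound $\mathbb P(|N(0,1)|>t)\le e^{-t^2/2}$ gives two facts about centred normal variables, which need not be independent.

* **(G1)** Among $O(n^3)$ such variables, w.h.p. none exceeds $3\sqrt{\log n}$ standard deviations in absolute value.
* **(G2)** Among at most $n^{1/2+o(1)}$ such variables, the same holds with 3 replaced by any constant greater than 1.

### 2.1 Example: moving one taxon

Take the restriction of $T$ to a set of taxa not containing $x$. Let $v$ be an interior vertex with branches $R,A,B$, where the true position of $x$ lies in the direction of $R$. Let $T_R$ and $T_A$ be obtained by attaching $x$ to the edge leading from $v$ towards $R$ and towards $A$, respectively. We call the change from $T_R$ to $T_A$ a *step*. Put
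$$D_R=\delta_{xR}+\delta_{AB},\qquad D_A=\delta_{xA}+\delta_{BR},\qquad D_B=\delta_{xB}+\delta_{AR}.$$
A step changes two vertex terms and one edge term in (1). Collecting coefficients gives a case of the interchange formula of [2]:
$$\Delta:=2\big(L(T_A,\delta)-L(T_R,\delta)\big)=\lambda(D_B-D_R)+\lambda'(D_A-D_B), \tag{2}$$
where
$$\lambda=\frac{r+ab}{(a+1)(r+b)},\qquad \lambda'=\frac{a+rb}{(r+1)(a+b)}$$
both lie in $(0,1)$.

For $y\in R$, let $\ell_y\ge w_{\min}$ be the distance in $T$ from $v$ to the vertex where the paths from $v$ to $x$ and to $y$ diverge. Let $\ell$ be the mean of the $\ell_y$. Then $\mathbb ED_A=\mathbb ED_B=\mathbb ED_R+2\ell$, and we have
$$\mathbb E\Delta=2\lambda\ell,\qquad \operatorname{sd}(\Delta)\le\lambda\sigma\big(\varphi(a,b,r)+11\big),\qquad \varphi(a,b,r):=\frac{\sqrt{ab/(a+b)}}{1+ab/r}. \tag{3}$$
To check the inequality, note that $1/\lambda\le 3+ar/(r+ab)$ and $\lambda'\le (b+a/r)/(a+b)$. Hence
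$$\frac{\lambda'}{\lambda}\le4+\frac{ab}{a+b}\cdot\frac r{r+ab}.$$
Now use $\operatorname{sd}(D_B-D_R)\le2\sigma$ and $\operatorname{sd}(D_A-D_B)=\sigma\sqrt{(1/a+1/b)(1+1/r)}\le2\sigma$, together with $r\sqrt{1+1/r}\le r+1$.

The constant $\kappa$ comes from the inequality
$$\varphi(a,b,r)\le\min\Big\{\sqrt a,\ \sqrt b,\ \sqrt{r/(a+b)},\ 2r^{1/4}/\kappa\Big\}. \tag{4}$$
The first three bounds are immediate. For the fourth, put $t=ab$. Since $a+b\ge2\sqrt t$, we have $\varphi\le t^{1/4}/(\sqrt2(1+t/r))$, which is largest at $t=r/3$. The fourth bound is attained at $a=b=\sqrt{r/3}$.

### 2.2 Heavy prongs

The upper bound in [3] uses many three-taxon 'prongs', each giving an independent chance of error. We use the same device, but enlarge the two leaves of each cherry to clades. Put $\nu=\sqrt{n/3}$. A *heavy prong* is a pendant rooted subtree $(x,(A,B))$ in which $x$ is a single taxon and
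$$\nu\le a,b\le\nu+\nu/\log n .$$
For large $n$, distinct heavy prongs are disjoint. Indeed, sides of size $o(n)$ are disjoint or nested, and no proper subtree of a heavy prong is a heavy prong.

Call a taxon *late* if its label exceeds $n-n/\log n$. Call a heavy prong *late* if $x$ is late and at most a fraction $2/\log n$ of each of $A$ and $B$ is late. Let $\mathcal H_n$ be the set of trees with at least $\sqrt n/\log^4n$ late heavy prongs. We show in the Appendix that
$$\mathcal H_n\text{ contains a fraction }1-o(1)\text{ of all binary trees on }X. \tag{5}$$

**Proposition 1.** *Fix $\theta>1$. Suppose that $T\in\mathcal H_n$ and $c\ge\theta\kappa n^{-1/4}w_{\max}$. Then w.h.p. some tree one nearest neighbour interchange away from $T$ is shorter than $T$, and neither ME+OLS nor GME+OLS returns $T$.*

*Proof.* For each late heavy prong, consider the step that moves $x$ from its true position to the edge above $A$. Here $a,b\sim\nu$, $r\sim n$ and $\ell\le w_{\max}$. Thus $\lambda\sim4/(3\nu)$ and $\lambda'\sim1/2$.

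The term $\lambda'(\epsilon_{xA}-\epsilon_{xB})$ in (2) has standard deviation asymptotic to $\sigma/\sqrt{2\nu}\sim2\lambda\sigma n^{1/4}/\kappa$. These terms are independent for different prongs. The remaining noise in (2) has standard deviation $O(\lambda\sigma)$.

The minimum of $n^{1/2-o(1)}$ independent standard normal variables is w.h.p. at most $-(1-o(1))\sqrt{\log n}$. Applying (G1) to the remaining noise, we find that w.h.p. some prong has
$$\frac{\Delta}{2\lambda}\le w_{\max}-(1-o(1))\frac{c\,n^{1/4}}\kappa+O(c)<0 .$$
This proves the statements about interchanges and ME+OLS.

If GME+OLS returns $T$, then its tree after inserting $x$ is the restriction of $T$ to $\{1,\dots,x\}$. Hence $\Delta\ge0$ for every late heavy prong, where $\Delta$ is now computed on that restriction. Since the prong is late, we still have $a,b\sim\nu$ and $r\sim n$, so the same argument applies. $\square$

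## 3 Theoretical results

Our main result is that heavy prongs give the exact threshold.

**Theorem 1.** *Let $M$ be ME+OLS or GME+OLS, and fix $\theta>0$. Under the random errors model:*

1. *If $\theta<1$ and $c\le\theta\kappa n^{-1/4}w_{\min}$, then $\mathbb P(M(\delta)=T)\to1$, uniformly over all binary trees and edge lengths.*
2. *If $\theta>1$ and $c\ge\theta\kappa n^{-1/4}w_{\max}$, then $\mathbb P(M(\delta)=T)\to0$, uniformly over a fraction $1-o(1)$ of all binary trees.*

*Consequently, for each fixed $\eta\in(0,1)$, the $\eta$-stochastic safety radius of $M$ is $(\kappa+o(1))n^{-1/4}$, and the LSSR of $M$ is zero.*

Part 2 follows from Proposition 1 and (5). The final statement follows from the two parts by taking $w_{\max}=w_{\min}$ in part 2. We prove part 1 in Propositions 2 and 3. In both proofs we scale so that $w_{\min}=1$, fix $\theta'\in(\theta,1)$, and put
$$\Lambda=\log^2n,\qquad m_0=\sqrt n/\Lambda^2 .$$
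At most $n/m_0$ vertices of $T$ have all three branches of size at least $m_0$. Also, (G1) gives $\|\epsilon\|_\infty=O(n^{-1/4})$ w.h.p.

### 3.1 Greedy taxon addition

**Proposition 2.** *Part 1 of Theorem 1 holds for GME+OLS.*

*Proof.* Consider inserting $x$ into the restriction of $T$ to $\{1,\dots,x-1\}$, and let $u_x$ be the vertex of $T$ where $x$ should be attached. The vertices $u_x$ are distinct. Any wrong position is reached from the correct one by a path of steps. It suffices to show that w.h.p., for every $x$, the sum of $\Delta$ along every such path is positive.

Call a step *critical* if $\varphi(a,b,r)\ge n^{1/4}/\Lambda$. By (4), a critical step has $a,b,r\ge m_0$ and $a+b\le\sqrt n\Lambda^2$. There are $O(n^2)$ steps in total. By (3), (4) and (G1), w.h.p. $|\Delta-\mathbb E\Delta|$ is $o(\lambda)$ for all non-critical steps, and is less than $6\lambda$ for all steps.

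Call a step at $v$ *near* if $v$ is at distance less than 6 from $u_x$. For each $v$, only $O(1)$ taxa $x$ satisfy this condition. There are therefore $O(n/m_0)=n^{1/2+o(1)}$ near critical steps. By (G2), w.h.p. they all have $|\Delta-\mathbb E\Delta|\le(2\theta'+o(1))\lambda<2\lambda$.

On these events, a step with $\Delta\le0$ is critical, is not near, and has $\ell<3$. Suppose a path contains such a step. More than half of the taxa $y\in R$ then have $\ell_y<6$. Since the step is not near, these taxa lie in the branches $B$ of the at most five preceding steps. One of those steps, with sizes $a',b',r'$, therefore has $b'\ge r/10\ge(r'+b')/10$. Its coefficient $\lambda$ is at least $b'/(2(r'+b'))\ge1/20$, so it contributes at least $1/10-o(1)$ to the sum.

Along a path, each step reduces $a+b$ by $b$. Hence the path has at most $\Lambda^4$ critical steps. By (2), each contributes at least $-8\|\epsilon\|_\infty$. The negative contributions thus total $o(1)$ in absolute value, and the sum is positive. $\square$

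### 3.2 The cost of a missing split

For exact minimisation we must handle all competing trees at once. We do this with a deterministic inequality, which compares the noise that a tree can exploit by omitting a split with the length that the omission adds.

Fix a binary tree $T'$ and a nonempty proper subset $S$ of $X$. Let $\chi_S(x,y)$ be 1 if exactly one of $x,y$ lies in $S$, and 0 otherwise. With $L$ given by (1), define
$$g=g_S(T')=L(T',\chi_S)-1 .$$
Colour $S$ black and $\bar S$ white, and call a set *mixed* if it contains both colours. Let $p_A$ and $q_A=1-p_A$ be the black and white fractions of $A$. Put
$$\alpha(A)=p_Ap_{\bar A}+q_Aq_{\bar A},\qquad t_v=p_Ap_Bp_R+q_Aq_Bq_R .$$
In (1), an interior vertex contributes $1-t_v$ and an interior edge contributes $\alpha(A)-1$. Hence $g=\sum_e\alpha(A)-\sum_vt_v$.

Root $T'$ on an interior edge with sides $P,\bar P$. A *clade* is the set of taxa below a vertex. At an interior vertex $v$, let $A,B$ be the child clades, $R$ the remaining branch, and $\mu=b/(a+b)$. Expanding $\alpha(A\cup B)$ gives
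$$\gamma_v:=\alpha(A\cup B)-t_v=\mu h_A+(1-\mu)h_B\ge0, \tag{6}$$
where
$$h_A=p_Aq_Bq_R+q_Ap_Bp_R,\qquad h_B=q_Ap_Bq_R+p_Aq_Bp_R .$$
Permuting the three branches shows also that $t_v\le\alpha(A)$. For a clade $U$, let $\Gamma(U)$ be the sum of $\gamma_v$ over the interior vertices of its subtree. Then
$$g=\Gamma(P)+\Gamma(\bar P)-\alpha(P). \tag{7}$$

**Lemma 1.**

* *(a) If a clade $U$ is mixed, then $\Gamma(U)\ge\alpha(U)$. Otherwise $\Gamma(U)=0$.*
* *(b) If some clade contains $S$, and $U_0$ is the smallest such clade, then $g=\Gamma(U_0)-\alpha(U_0)$.*
* *(c) If both sides $A,\bar A$ of an edge are mixed, then $g\ge\alpha(A)>0$.*
* *(d) If $S$ is a side of $T'$, then $g=0$. Otherwise $g>0$.*

*Proof.* (a) In a clade of one colour, $h_A=h_B=0$ at every vertex. For a mixed clade $U=A\cup B$, we have $\Gamma(U)-\alpha(U)=\Gamma(A)+\Gamma(B)-t_v$. If a child, say $A$, is mixed, then $\Gamma(A)\ge\alpha(A)\ge t_v$ by induction. If neither child is mixed, then $t_v=0$.

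(b) If $S\subseteq A$, then $t_v=q_A=\alpha(A)$ and $\Gamma(B)=0$. Thus $\Gamma-\alpha$ is constant on the clades containing $S$, and (7) applies.

(c) Root $T'$ on the given edge, and use (a) and (7).

(d) If $S$ is a side, then either $S$ or $\bar S$ is a clade, and we apply (b), exchanging colours if necessary. Otherwise, as $T'$ is binary, one of its splits is incompatible with $S|\bar S$, and (c) applies. $\square$

Part (d) is the consistency theorem of Rzhetsky and Nei [6]. It also verifies (1). The right side of (1) depends only on the sums of $\delta$ across the splits of $T'$, because $2\delta(A,B)=\delta(A,\bar A)+\delta(B,\bar B)-\delta(R,\bar R)$. By the normal equations, these sums are unchanged when $\delta$ is replaced by its OLS fit. By (d) and linearity, (1) then gives the sum of the fitted edge lengths.

An *$S$-contrast* is a symmetric matrix $\Xi$ with zero row sums, whose entry at $(x,y)$ vanishes unless exactly one of $x,y$ lies in $S$. We say that it *has bound $K$* if
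$$|\Xi(Y,\{x\})|\le K\Big(1+\frac{|Y|\,|S\setminus Y|}{n}\Big)\qquad\text{for all }Y\subseteq S,\ x\notin S .$$

**Lemma 2.** *Let $2\le|S|\le n/2$, and let $\Xi$ be an $S$-contrast with bound $K$. The following hold uniformly in $T'$, $S$ and $\Xi$.*

* *(a) $|L(T',\Xi)|=O(Kg\log n)$.*
* *(b) If $|S|\le n^{3/5}$ and $g\le n^{-1/8}$, then $|L(T',\Xi)|\le\big((\tfrac12+o(1))K+O(\|\Xi\|_\infty)\big)g$.*

*Proof.* Root $T'$ on an edge with at least a third of the white taxa on each side. To find one, take a vertex whose branches each contain at most half of the white taxa, and choose the branch containing the most. The complement of every clade now has at least $n/6$ white taxa. In particular, $r\ge n/6$ and $q_R\ge1/6$ at every vertex.

*Step 1: quantities controlled by $g$.* Call a clade *partial* if it meets $S$ but does not contain it. We have $\alpha(A)\ge q_A/6$ for every clade $A$. If $A$ is partial and $q_A>0$, then $A$ and $\bar A$ are both mixed. Lemma 1 therefore gives
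$$q_A\le6\min\{g,\Gamma(A)\}\qquad\text{for every partial }A. \tag{8}$$

Call an interior vertex *active* if neither child contains $S$. The parent of a partial clade is active, as are all interior vertices within that clade. We claim that
$$\sum_{v\text{ active}}\gamma_v\le7g,\qquad \sum_{A\text{ partial}}\frac{q_A}{a}\le42\,g\log n . \tag{9}$$
If $S$ meets both $P$ and $\bar P$, the first sum is $g+\alpha(P)\le2g$. Otherwise it is $\Gamma(U_0)=g+q_{U_0}$, and $q_{U_0}\le6g$ because both children of $U_0$ are partial. For the second sum, use $q_A\le6\Gamma(A)$ and exchange the order of summation. The clades whose subtrees contain a given interior vertex have distinct sizes, all at least 2, so the reciprocals of their sizes sum to at most $\log n$.

*Step 2: a bound at each vertex.* Since $\Xi$ has zero row sums, (1) can be written as
$$L(T',\Xi)=\frac12\sum_v\big(\Xi_{AB}+\Xi_{AR}+\Xi_{BR}-\Xi_{A\bar A}-\Xi_{B\bar B}-\Xi_{R\bar R}\big).$$
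After expanding the last three terms, the coefficient of $\Xi_{AB}$ in the bracket is $1-\frac b{b+r}-\frac a{a+r}\in(-1,1)$. The same holds symmetrically for $\Xi_{AR}$ and $\Xi_{BR}$.

Put $\xi(A,B)=\Xi(A\cap S,B\setminus S)$. Then $\Xi(A,B)=\xi(A,B)+\xi(B,A)$, and the zero row sums give $\Xi(A,R)=-\Xi(A,B)-2\xi(A,A)$. Also, $\xi(A,\cdot)=0$ unless $A$ is partial. Therefore
$$|L(T',\Xi)|\le\sum_{A}\Big(\frac n{2r}\cdot\frac{|\xi(A,B)|}{ab}+\frac{|\xi(A,A)|}{ar}\Big). \tag{10}$$
Here $A$ runs over the partial clades other than $P,\bar P$, and $B,R,v,\mu$ refer to the parent of $A$. Put $\tau=|A\cap S|\,|S\setminus A|/n$. Then
$$|\xi(A,B)|\le K(1+\tau)bq_B,\qquad|\xi(A,A)|\le K(1+\tau)aq_A,\qquad\tau\le ap_A\Big(\frac bn+p_R\Big). \tag{11}$$
Finally, define
$$\gamma(A)=p_Aq_B\big(\mu q_R+(1-\mu)p_R\big),$$
and define $\gamma(B)$ symmetrically. By (6), $\gamma(A)+\gamma(B)=\gamma_v$.

*Step 3: proof of (a).* We have $1/a\le2\mu$, $b/n\le\mu$ and $p_R\le\mu+(1-\mu)p_R$. Since $q_R\ge1/6$, it follows that
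$$\frac{(1+\tau)q_B}a\le\frac{q_A}a+p_Aq_B\Big(\frac1a+\frac bn+p_R\Big)\le\frac{q_A}a+24\gamma_v .$$
Both $h_A$ and $h_B$ are at least $p_Aq_Ap_Rq_R$, so $p_Aq_Ap_R\le6\gamma_v$. Also, $h_A+h_B=p_Aq_B+q_Ap_B\ge p_Aq_A$, and both $\mu$ and $1-\mu$ are at least $ab/n^2$. Thus $p_Aq_A\,ab/n^2\le\gamma_v$, and
$$\frac{(1+\tau)q_A}n\le\frac{q_A}a+p_Aq_A\Big(\frac{ab}{n^2}+p_R\Big)\le\frac{q_A}a+7\gamma_v .$$
By (11) and $r\ge n/6$, each summand of (10) is $O(K(q_A/a+\gamma_v))$. Now apply (9).

*Step 4: proof of (b).* By (8), every partial clade has $p_A=1-o(1)$, and hence has size $o(n)$. So $P$ and $\bar P$ are not partial, and $S$ lies in a smallest clade $U_0$. Its children $A_0,B_0$ are partial, so $|U_0|\le2|S|$. Every partial clade is a proper subclade of $U_0$. Thus, throughout (10),
$$a+b\le2|S|,\qquad r\sim n,\qquad p_R=o(1).$$

By (9) and (11), the second terms in (10) sum to
$$O\Big(K\Big(1+\frac{|S|^2}n\Big)\frac{|S|}n\,g\log n\Big)=o(Kg).$$
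For the first terms we also have the bound $|\xi(A,B)|/(ab)\le\|\Xi\|_\infty p_Aq_B$. By (8), the clades $A_0$ and $B_0$ therefore contribute $O(\|\Xi\|_\infty g)$.

For each other partial clade, average this bound and (11) with weights $1/(a+1)$ and $a/(a+1)$. Since $1/(a+1)\le\mu$, we obtain
$$\frac{|\xi(A,B)|}{ab}\le Kq_B\Big(\mu+\frac bn+p_R\Big)+\|\Xi\|_\infty\,\mu\, p_Aq_B\le(1+o(1))(K+\|\Xi\|_\infty)\gamma(A).$$
The last inequality uses $b/n=o(\mu)$, $\mu p_R=o(\mu)$ and $p_A,q_R=1-o(1)$. By Lemma 1(b), the sum of $\gamma(A)$ over these clades is at most
$$\Gamma(A_0)+\Gamma(B_0)=g+q_{A_0}q_{B_0}\le g+36g^2 .$$
Since $n/(2r)\to1/2$, the result follows. $\square$

When $g$ is large, a simpler estimate will suffice. For vectors $f,h\in\mathbb R^X$ with disjoint supports, write $f\circ h=fh^{\mathsf T}+hf^{\mathsf T}$.

**Lemma 3.** *For every binary tree $T'$, we have $|L(T',f\circ h)|\le(2\log n+6)\|f\|_2\|h\|_2$.*

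*Proof.* Write $L(T',\delta)=\sum_{x<y}W_{xy}\delta(x,y)$, with $W$ symmetric and zero on the diagonal. Then $L(T',f\circ h)=f^{\mathsf T}Wh$. By (1), row $x$ of $W$ has absolute sum at most $2\sum_v1/a_v$, where $a_v$ is the size of the branch at $v$ containing $x$.

The branches with $a_v<n/2$ are strictly nested, so they contribute at most $1+\log n$ to $\sum_v1/a_v$. The others contribute at most 2. The operator norm of a symmetric matrix is at most its largest absolute row sum. $\square$

### 3.3 Exact minimisation

**Proposition 3.** *Part 1 of Theorem 1 holds for ME+OLS.*

*Proof.* The plan is to write $\epsilon$ as a small change of edge lengths plus a sum of $S$-contrasts, where $S$ ranges over sides of $T$. Lemma 2 then charges each contrast to its own edge, simultaneously for all competing trees.

*Step 1: an orthonormal expansion.* A side $U$ of $T$ with $|U|\ge2$ is the union of two child subtrees $U',U''$. Define the unit vector
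$$\psi_U=\sqrt{\frac{|U'||U''|}{|U|}}\Big(\frac{\mathbf 1_{U'}}{|U'|}-\frac{\mathbf 1_{U''}}{|U''|}\Big).$$
These are the familiar Haar-like vectors of a tree (see, for example, [4]). Two of them are orthogonal if their supports are disjoint or strictly nested. In every other case, the two supports are equal or together cover $X$. In particular, the $\psi_V$ with $V$ disjoint from a fixed side are orthonormal. We write $\psi_U(Y)$ for the sum of $\psi_U$ over $Y$.

Consider the matrices $\psi_U\circ\psi_V$, where $\{U,V\}$ is a pair of disjoint sides, each of size at least 2. There is one for each pair of interior vertices, giving $\binom{n-2}2$ in all. For the inner product obtained by summing over pairs of taxa,
$$\langle f\circ h,f'\circ h'\rangle=\langle f,f'\rangle\langle h,h'\rangle+\langle f,h'\rangle\langle h,f'\rangle .$$
If $\{U_1,V_1\}$ and $\{U_2,V_2\}$ are two such pairs and $U_1\cup U_2=X$, then $V_1\cap V_2=\emptyset$. It follows that the matrices are orthonormal.

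For a side $S$ of $T$, we have $\langle\psi_U\circ\psi_V,\chi_S\rangle=-2\psi_U(S)\psi_V(S)$. This vanishes, since the edge defining $S$ cannot lie inside both subtrees $U$ and $V$. The $2n-3$ split metrics of $T$ are linearly independent, and $\binom{n-2}2+2n-3=\binom n2$. Therefore
$$\epsilon=\sum_e\zeta_e\chi_e+\epsilon^\perp,\qquad\epsilon^\perp=\sum_{\{U,V\}}z_{UV}\,\psi_U\circ\psi_V ,$$
where $\chi_e$ is the split metric of $e$ and the $z_{UV}$ are independent $N(0,\sigma^2)$ variables.

The $\zeta_e$ are the OLS edge lengths of $\epsilon$ on $T$. For an interior edge separating subtrees $A,B$ from $C,D$, the standard formula [6, 7] is
$$2\zeta_e=\omega(\epsilon_{AC}+\epsilon_{BD})+(1-\omega)(\epsilon_{AD}+\epsilon_{BC})-\epsilon_{AB}-\epsilon_{CD},$$
with $\omega\in[0,1]$ depending only on the four sizes. Thus $|\zeta_e|\le2\|\epsilon\|_\infty$.

Root $T$ at a vertex whose branches have size at most $n/2$. A *cluster* is a side of size at least 2 that points away from this root. Clusters correspond to interior edges. Since $L(T,\epsilon^\perp)=0$, Lemma 1(d) gives, for every $T'$,
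$$L(T',\delta)-L(T,\delta)\ge(1-2\|\epsilon\|_\infty)\sum_{S\text{ cluster}}g_S(T')-|L(T',\epsilon^\perp)| . \tag{12}$$

*Step 2: two estimates.* Let $m_S$ be the size of the smaller child of a cluster $S$. For $Y\subseteq S$, we have $|\psi_S(Y)|\le\sqrt{m_S}$. Applying Cauchy–Schwarz to $\psi_S$ and $\mathbf 1_Y-(|Y|/|S|)\mathbf 1_S$ also gives $|\psi_S(Y)|^2\le|Y||S\setminus Y|/|S|$. Hence, by (4), if $Z$ is supported on $\bar S$ and sums to zero, then $\psi_S\circ Z$ is an $S$-contrast with bound
$$K=\|Z\|_\infty\min\Big\{\sqrt{m_S},\ \sqrt{n/|S|},\ 2n^{1/4}/\kappa\Big\}. \tag{13}$$
Next, if $y$ lies in the child $S'$ of $S$, then $\psi_S(y)^2=1/|S'|-1/|S|$. Telescoping over the clusters containing $y$ gives
$$\sum_{S:\ m_S\ge m_0}\psi_S(y)^2\le1/m_0 . \tag{14}$$

*Step 3: distributing the noise among the edges.* Every pair $\{U,V\}$ contains a cluster. If both members are clusters, assign the pair to the one whose smaller child is smaller, breaking ties in a fixed way. Every other pair has the form $\{S,\bar S_j\}$, where $S=S_0\subset S_1\subset\cdots$ are the clusters containing $S$. Assign this pair to $S$.

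Call $S$ *critical* if $m_S\ge m_0$ and $|S|\le\sqrt n\Lambda^2$, and put $J=\lceil\Lambda^2\rceil$. We divide the terms of $\epsilon^\perp$ into four groups. We assume the event (G1) for all the coefficients $z_{UV}$ and for all entries of the vectors and matrices below. None of these depends on $T'$.

(I) *Terms assigned to a non-critical $S$.* Their sum is $\psi_S\circ Z$. By Bessel's inequality, each entry of $Z$ has variance at most $\sigma^2$, so $\|Z\|_\infty=O(n^{-1/4})$. By (13), the sum has bound $O(1/\Lambda)$.

(II) *Terms assigned to a critical $S$ and paired with a cluster $V$.* Here $m_V\ge m_S\ge m_0$. Their sum is $\psi_S\circ Z$, and by (14) each entry of $Z$ has variance at most $\sigma^2/m_0$. By (13), the sum has bound $O(m_0^{-1/2})$.

(III) *Terms $\{S,\bar S_j\}$ with $S$ critical and $j\ge J$.* Such a term is an $H$-contrast for each $H\in\{S_0,\dots,S_{J-1}\}$. Divide it equally among these $J$ clusters, and let $\Xi_H$ be the total received by $H$. For $y\in H$ and $x\notin H$,
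$$\operatorname{Var}\Xi_H(y,x)\le\frac{\sigma^2}{J^2}\sum_{S\text{ critical}}\psi_S(y)^2\sum_j\psi_{\bar S_j}(x)^2\le\frac{\sigma^2}{J^2m_0}.$$
Thus $\|\Xi_H\|_\infty=O(1/(\Lambda\sqrt n))$. The zero row sums give
$$|\Xi_H(Y,\{x\})|\le\|\Xi_H\|_\infty\min\{|Y|,|H\setminus Y|\}\le\|\Xi_H\|_\infty\sqrt n\Big(1+\frac{|Y||H\setminus Y|}n\Big).$$
So $\Xi_H$ has bound $O(1/\Lambda)$.

By Lemma 2(a), groups (I)–(III) together contribute $O(1/\log n)\sum_Sg_S(T')$ to $|L(T',\epsilon^\perp)|$.

(IV) *Terms $\{S,\bar S_j\}$ with $S$ critical and $j<J$.* For each $S$, their sum is $\psi_S\circ Z_S$, where $Z_S$ is a combination of at most $J$ vectors $\psi_{\bar S_j}$. Hence $\|Z_S\|_2=O(\sqrt J\,n^{-1/4})$.

Moreover, $Z_S$ is constant on each part of a fixed partition of $\bar S$ into at most $J+1$ sets, and each of its values has variance at most $\sigma^2$. There are at most $n/m_0$ critical clusters, so at most $n^{1/2+o(1)}$ such values arise. By (G2), w.h.p.
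$$\|Z_S\|_\infty\le\theta'\kappa n^{-1/4}\qquad\text{for every critical }S .$$
By (13), $\psi_S\circ Z_S$ has bound $2\theta'$, and its entries are $o(1)$.

If $g_S(T')\le n^{-1/8}$, then Lemma 2(b) gives
$$|L(T',\psi_S\circ Z_S)|\le(\theta'+o(1))\,g_S(T').$$
If $g_S(T')>n^{-1/8}$, then Lemma 3 bounds the same quantity by $O(\sqrt J\,n^{-1/4}\log n)=o(g_S(T'))$.

Substituting the four groups into (12), we find that w.h.p., for all $T'$ simultaneously,
$$L(T',\delta)-L(T,\delta)\ge(1-\theta'-o(1))\sum_Sg_S(T').$$
By Lemma 1(d), the right side is positive whenever $T'\ne T$. $\square$

This completes the proof of Theorem 1.

### 3.4 The classical safety radius

Lemma 2 also determines, up to a logarithmic factor, the rate of the convergence to zero established in [5].

**Proposition 4.** *There is a constant $C>0$ such that the $l_\infty$ safety radius of ME+OLS satisfies, for large $n$,*
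$$\frac{C}{\sqrt n\log n}\le\rho_n\le\frac{8+o(1)}{\sqrt{3n}} .$$

*Proof.* For the upper bound, take a tree with unit edge lengths and a heavy prong. Put errors $-t$ on $\{x\}\times A$ and $+t$ on $\{x\}\times B$, and no errors elsewhere. By (2), $\Delta=2\lambda-(2\lambda'-\lambda)t$. This is negative once $t>2\lambda/(2\lambda'-\lambda)\sim8/\sqrt{3n}$.

For the lower bound, scale so that $w_{\min}=1$. Use the expansion in the proof of Proposition 3, whose algebra is valid for any $\epsilon$. This time, order the clusters by increasing size and assign each pair $\{U,V\}$ to its earliest cluster.

The terms assigned to $S$ sum to $\psi_S\circ Z$. Since $z_{SV}=\langle\epsilon\psi_S,\psi_V\rangle$, the vector $Z$ is an orthogonal projection of the restriction of $\epsilon\psi_S$ to $\bar S$. The projection averages over the maximal earlier clusters in $\bar S$ and then subtracts the mean. Thus
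$$\|Z\|_\infty\le2\|\psi_S\|_1\|\epsilon\|_\infty\le2\sqrt{|S|}\,\|\epsilon\|_\infty .$$
By (13), $\psi_S\circ Z$ has bound $2\sqrt n\,\|\epsilon\|_\infty$. The result follows from Lemma 2(a) and (12). $\square$

## 4 Comparison with simulation results

Table 2 of [3] reports recovery rates on uniformly random trees with unit edge lengths and $c=1$. We place its last three rows beside the threshold from Theorem 1.

| $n$ | $\kappa n^{-1/4}$ | GME+OLS | Greedy balanced minimum evolution | Neighbor-Joining |
|---|---|---|---|---|
| 90 | 1.61 | 0.762 | 0.830 | 0.960 |
| 270 | 1.22 | 0.646 | 0.800 | 0.966 |
| 810 | 0.93 | 0.498 | 0.798 | 0.970 |

The threshold crosses 1 at $n=\kappa^4\approx607$, close to the largest size simulated. Our theorem is asymptotic, so this numerical agreement is only suggestive. The theorem does prove that the GME+OLS column tends to zero, and that it would do so for any fixed $c>0$.

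The shapes used in Table 1 of [3] (pronged, caterpillar, balanced, and balanced with prongs) contain no heavy prongs when $n$ is large. This is consistent with the absence of a decline in those experiments.

## 5 Discussion

Under the error model for which OLS is designed, OLS minimum evolution needs an error variance smaller by a factor of order $\sqrt n$ than Neighbor-Joining or balanced minimum evolution do, in the worst case over trees. For equal interior edge lengths, almost every tree is a worst case for the OLS criterion.

A better search for the shortest tree cannot remove this loss. By Proposition 1, the upper bound applies to every method whose output is a local minimum of $L$ under nearest neighbour interchanges. Equation (2) locates the difficulty: at a heavy prong, the difference that carries the signal has weight of order $n^{-1/2}$, while a difference consisting entirely of noise has weight about $1/2$.

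Our results concern the signed sum of the fitted edge lengths. Variants that penalise or forbid negative lengths are not covered, and it would be interesting to know whether they have a positive LSSR. It also remains to decide whether the logarithm in Proposition 4 can be removed.

## Appendix: Proof of (5)

Let $\beta_k=(2k-3)!!$ be the number of rooted binary trees on $k$ labelled leaves, so that there are $\beta_{n-1}$ unrooted binary trees on $X$. By Stirling's formula, $\pi_k:=2^{-k}\beta_k/k!$ has order $k^{-3/2}$.

The number of trees containing $j$ specified disjoint pendant subtrees, of total size $k$, is $\beta_{n-k+j-1}$. For $j\in\{1,2\}$ and $k=O(\sqrt n)$, we have
$$\frac{n!}{(n-k)!}\cdot\frac{\beta_{n-k+j-1}}{\beta_{n-1}}=n(n-k+1)^{j-1}\prod_{i=1}^{k-j}\frac{n-i}{2(n-i)-3}=n^j2^{j-k}\big(1+O(k/n)\big).$$
Let $N$ be the number of heavy prongs in a uniformly random tree. Summing over their sizes, labels and rooted topologies, and using their disjointness, gives
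$$\mathbb EN\sim\frac n2\Big(\sum_{\nu\le a\le\nu+\nu/\log n}\pi_a\Big)^2=\Theta\Big(\frac{\sqrt n}{\log^2n}\Big),\qquad\mathbb E[N(N-1)]\sim(\mathbb EN)^2 .$$
By Chebyshev's inequality, $N\ge\mathbb EN/2$ w.h.p.

Now permute the labels uniformly at random, which preserves the distribution of the tree. In a fixed set of at least $n^{1/3}$ leaves, the number of late taxa is hypergeometric. By the Chernoff bound for this distribution, it is within a factor 2 of its mean except with probability $\exp(-n^{\Omega(1)})$.

Apply this to the set of all the single leaves $x$ of the heavy prongs, and to each of their clades $A$ and $B$. W.h.p. there are $\Omega(\sqrt n/\log^3n)$ late heavy prongs, which proves (5). $\square$

## References

1. Atteson, K.: The performance of neighbor-joining methods of phylogenetic reconstruction. Algorithmica 25, 251–278 (1999)
2. Desper, R., Gascuel, O.: Fast and accurate phylogeny reconstruction algorithms based on the minimum-evolution principle. J. Comput. Biol. 9, 687–705 (2002)
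3. Gascuel, O., Steel, M.: A 'stochastic safety radius' for distance-based tree reconstruction. arXiv:1411.4106 (2014)
4. Gavish, M., Nadler, B., Coifman, R.R.: Multiscale wavelets on trees, graphs and high dimensional data: theory and applications to semi supervised learning. Proc. 27th International Conference on Machine Learning (2010)
5. Pardi, F., Guillemot, S., Gascuel, O.: Robustness of phylogenetic inference based on minimum evolution. Bull. Math. Biol. 72, 1820–1839 (2010)
6. Rzhetsky, A., Nei, M.: Theoretical foundation of the minimum-evolution method of phylogenetic inference. Mol. Biol. Evol. 10, 1073–1095 (1993)
7. Vach, W.: Least squares approximation of additive trees. In: Opitz, O. (ed.) Conceptual and Numerical Analysis of Data, pp. 230–238. Springer (1989)
8. Willson, S.J.: Minimum evolution using ordinary least-squares is less robust than neighbor-joining. Bull. Math. Biol. 67, 261–279 (2005)
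9. Xi, J., Xie, J., Yoshida, R., Forcey, S.: Stochastic safety radius on Neighbor-Joining method and Balanced Minimal Evolution on small trees. arXiv:1507.08734 (2015)
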